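# Asynchronous Stochastic Block Coordinate Descent on Every Network: An Effective-Resistance Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is split among processors that do not wait for one another, each processor works with its own outdated copy of the other blocks. Existing guarantees for Asynchronous Stochastic Block Coordinate Descent (ASBCD) are sufficient conditions in terms of delay bounds. They do not say how fast the method is on a given network. This paper determines the worst-case complexity of ASBCD on smooth non-convex problems, up to universal constants, for every matrix of fixed link delays, every vector of integer processor speeds, and every noise level. The answer is given by a semidefinite program that asks for the cheapest electrical circuit connecting the processors' views of the model. It is not monotone in the delays. On an $n$-node hypercube with exact gradients, shortest-path routing costs a factor $\Theta(\sqrt n)$ over gradient descent, while the slower routing along a spanning tree costs only $\Theta(\log n)$. For time-varying schedules with comparable speeds and a model stored in $m\ge2$ shards, the worst-case factor is $\Theta(n^{1/2-1/(2m)})$.

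## 1 Introduction

Large models are often partitioned across machines. Processor $i$ then owns one block $x_i\in\mathbb R^{d_i}$, and the $n$ processors jointly solve

$$\min_{x=(x_1,\dots,x_n)} f(x).\tag{1}$$

In the partially asynchronous gradient method [2], each processor updates its block using whatever values of the other blocks have reached it. Zhou and Pu [1] analyzed the stochastic version, ASBCD, for non-convex objectives, and made it the basis of their analysis of asynchronous decentralized SGD.

Their proof, like its predecessors, bounds the error in each partial gradient separately, by the distance between the stale copy and the true iterate. The resulting guarantees can only get worse when a delay grows, and they lose a power of $n$ even when all delays equal one. They therefore leave open how long the method takes on a given network, and which of two networks is better.

In this work, we answer both questions for networks with fixed delays and speeds. With its best step sizes, ASBCD needs

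$$\Theta\Big(\frac{L\Delta}{\varepsilon}\,(\Lambda_\nu+\nu)\Big)$$

rounds in the worst case to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. The parameter $\nu$ is the number of rounds of sampling needed to estimate one gradient to accuracy $\varepsilon$. The whole effect of the delays is carried by $\Lambda_\nu$, whose square is the value of an explicit effective-resistance problem.

### 1.1 Related Work

**Asynchronous block methods.** Suppose that $n$ processors have equal speeds and delays of at most $\bar\tau$ rounds. The analyses in [1, 2, 3] allow step sizes of order $1/(Ln\bar\tau)$, and Zhou et al. [4] allow order $1/(L\sqrt n\,\bar\tau)$. Ubl and Hale [5] use a separate delay bound and Lipschitz constant for each pair of blocks. These results permit time-varying delays, but give no matching lower bound for a given network. Other work treats random block selection [6], linear systems [7], and adaptive methods [8].

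**Delayed full gradients.** Sharp rates are known when the entire gradient is evaluated at one stale point [9, 10], and optimal time complexities are known for workers that compute whole stochastic gradients [11, 12]. The difficulty studied here is that different blocks of one gradient are evaluated at different points. Step sizes rescaled by worker speed appear in [12, 13]. For gossip algorithms, Even et al. [14] obtain rates that depend on individual edge delays, and observe that deleting edges can help.

**Tools.** Semidefinite formulations of resistance minimization are due to Ghosh et al. [15]. Our lower bound uses the extension theorem of Wells [16, 17]. Recording time through noise in fresh coordinates follows Drori and Shamir [18]. Section 3.3 uses classical chaining under increment conditions [19]. Its logarithmic case is related to the triangular truncation bound used by Sun and Hong [20] for cyclic methods on quadratics.

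### 1.2 Main Contributions

- We prove upper and lower bounds for ASBCD that match up to universal constants on every fixed network (Theorem 3.6). The lower bound also covers separately tuned local step sizes. To our knowledge, no such characterization was known, even for exact gradients.
- We evaluate the answer on trees, rings, tori and hypercubes (Proposition 4.1). Making messages arrive earlier can raise the slowdown from $\log n$ to $\sqrt n$.
- For general time-varying schedules, we prove a bound in terms of the number of shards, and show that its dependence on $n$ is optimal for every number of shards (Theorem 3.9 and Corollary 3.10).

## 2 The algorithm

### 2.1 ASBCD under a general schedule

Updates are numbered $k=0,1,\dots$. Update $k$ changes only block $i_k$:

$$x^{k+1}_{i_k}=x^k_{i_k}-\alpha_{i_k}\big(\nabla_{i_k}f(\hat x^k)+\xi^k\big),\qquad \hat x^k=\big(x_j^{s_j^k}\big)_{j\in[n]}.\tag{2}$$

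Here $\xi^k$ is the error of the stochastic oracle and $0\le s^k_j\le k$. A processor knows its own block, so $s^k_{i_k}=k$. The schedule $(i_k,s_j^k)$ is fixed in advance. With a common step size $\alpha_i=\alpha$, this is the method of [1].

### 2.2 ASBCD on a fixed network

Time is divided into rounds, and the slowest processor makes one update per round. A *network* consists of:

- integer speeds $N_1,\dots,N_n$ with $\min_jN_j=1$;
- a nonzero delay matrix $\tau\in\mathbb N_0^{n\times n}$ with zero diagonal.

Let $x(t)$ be the model at the start of round $t$, with $x(t)=x^0$ for $t\le0$.

> **Algorithm 1: round $t$ at processor $i$**
>
> 1. Form the view $\hat x(i,t)=\big(x_j(t-\tau_{ij})\big)_{j\in[n]}$.
> 2. Take $N_i$ stochastic gradient steps of size $\alpha_i$ on block $i$, keeping the other blocks of the view fixed.
> 3. Send the resulting block $x_i(t+1)$.

This is a special case of (2). No processor waits for a message.

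### 2.3 Notation

We write $\bar\tau=\max_{i,j}\tau_{ij}\ge1$ and $(y)^+=\max\{y,0\}$. The orthogonal projection onto block $i$ is $P_i$. The symbols $c_0$ and $C$ denote positive universal constants, and $C$ may change from line to line.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 3.2.** Conditionally on all earlier updates, $\xi^k$ has mean zero and second moment at most $\sigma^2$.

An *instance* is a choice of block dimensions, objective, starting point and oracle satisfying these two assumptions. The next assumption is used only in Section 3.3.

**Assumption 3.3.** There are positive integers $B\le D$ and $q\le D$ with the following properties. Each block is updated at least once in any $B$ consecutive iterations, and at most $q$ times in any $D$ consecutive iterations. Moreover, $s_j^k\ge k-D$ for all $j$ and $k$.

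Every schedule allowed in [1] satisfies Assumption 3.3, after increasing $D$ to $B$ if necessary.

### 3.2 Convergence on a fixed network

For a target accuracy $\varepsilon>0$, put

$$\nu=\frac{\sigma^2}{\varepsilon}\sum_{j}\frac1{N_j},\qquad p_j=\frac{1/N_j}{\sum_l1/N_l}.$$

Add a node $0$ that sees the true iterate, so that $\tau_{0j}=0$. For nodes $a,b\in\{0,\dots,n\}$, define

$$\tilde\tau_{aj}=\tau_{aj}-\sum_lp_l\tau_{al},\qquad \delta^{ab}_j=\tilde\tau_{aj}-\tilde\tau_{bj}.$$

The vector $\delta^{ab}$ vanishes exactly when the views of $a$ and $b$ differ only by a time shift.

**Definition 3.4.** A *circuit* is a family of conductances $c_{ab}\ge0$, for $0\le a<b\le n$, in which every node has effective resistance at most one to node $0$. Equivalently,

$$(\phi(i)-\phi(0))^2\le\sum_{a<b}c_{ab}(\phi(a)-\phi(b))^2\quad\text{for all } i\in[n] \text{ and } \phi:\{0,\dots,n\}\to\mathbb R.\tag{3}$$

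Set

$$Q(c)=\max_j\sum_{a<b}c_{ab}(\delta^{ab}_j)^2,\qquad A(c)=\sum_jp_j\sum_{a<b}c_{ab}|\delta_j^{ab}|,$$

$$\Lambda_\nu^2=\inf_{c\text{ circuit}}\{Q(c)+\nu A(c)\}.$$

The circuit is only an analytical device. Its edges need not be communication links. The following lemma gives the dual form.

**Lemma 3.5.** The number $\Lambda_\nu^2$ is the value of a semidefinite program of size polynomial in $n$. It equals the maximum of $\sum_i\|G_i(i)\|^2$ over probability vectors $\mu$ and maps $G_1,\dots,G_n:\{0,\dots,n\}\to\mathbb R^n$ such that $G_i(0)=0$ and

$$\sum_i\|G_i(a)-G_i(b)\|^2\le\rho(a,b):=\sum_j\mu_j(\delta_j^{ab})^2+\nu\sum_jp_j|\delta_j^{ab}|\quad\text{for all }a,b.\tag{4}$$

Moreover, $\bar\tau/2\le\Lambda_0\le\sqrt n\,\bar\tau$ and $\Lambda_0\le\Lambda_\nu\le\sqrt{1+2\nu}\,\Lambda_0$.

Our main result follows.

**Theorem 3.6.** Fix any network, any $L,\Delta,\varepsilon>0$ and any $\sigma\ge0$. Let

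$$T^*=\frac{L\Delta}{\varepsilon}(\Lambda_\nu+\nu).$$

**(a)** Take $\alpha_j=\eta/N_j$ with $\eta=1/(40L(\Lambda_\nu+\nu))$. For every instance and every $T\ge100\,T^*$, Algorithm 1 satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x(t))\|^2\le\varepsilon.$$

**(b)** Suppose that $\varepsilon\le L\Delta/(144\bar\tau)$ and $1\le T\le T^*/200$. For any constant step sizes $\alpha_1,\dots,\alpha_n>0$, there is an instance on which

$$\mathbb E\|\nabla f(x(t))\|^2>\varepsilon\quad\text{for every }0\le t<T.$$

For (a), we send the gradient errors of all processors through the same circuit. The blocks are orthogonal, so each edge is paid for once, however many processors use it. For (b), we turn a dual solution into an objective whose gradient is large at the true iterate. That large component vanishes in block $i$ at every point that processor $i$ queries.

**Remark 3.7.** The term $\nu$ depends on the sum of the computation times $1/N_j$. By Lemma 3.5, the delays cost only a constant factor once $\nu\ge\Lambda_0^2$. With exact gradients they cost a factor $\Theta(\Lambda_0)$.

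**Remark 3.8.** Suppose that messages are held back until every off-diagonal delay equals $\bar\tau$. Then $\tilde\tau_{ij}=\bar\tau(p_i-\mathbf 1_{i=j})$. The star circuit $c_{0i}=1$ gives $Q\le2\bar\tau^2$ and $A\le2\bar\tau$, so $\Lambda_\nu+\nu=\Theta(\bar\tau+\nu)$. Since $\Lambda_\nu\ge\bar\tau/2$ always holds, equalizing is optimal, up to constants, among all ways of adding fixed delays.

### 3.3 Convergence under time-varying schedules

Let $V_k=\{l:l<s^k_{i_l}\}$ be the set of updates contained in $\hat x^k$. A schedule has *width at most $m$* if its updates can be split into $m$ totally ordered classes with the following property. Apart from updates of block $i_k$, each $V_k$ agrees with a union of initial segments of the classes.

A parameter server with $m$ shards, each returning a snapshot of its own contents, has width at most $m$. Every schedule has width at most $n$. Define

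$$\Phi_1(y)=\log_2(2y),\qquad \Phi_m(y)=y^{\frac12-\frac1{2m}}\quad(m\ge2).$$

**Theorem 3.9.** Let Assumptions 3.1–3.3 hold for a schedule of width at most $m$, and put $\Phi=\Phi_m(D/q)$. If the common step size satisfies $\alpha\le c_0/(Lq\Phi)$, then for every $T\ge1$,

$$\frac1T\sum_{t=0}^{T-1}\ \max_{tB\le k<(t+1)B}\mathbb E\|\nabla f(x^k)\|^2\le C\Big(\frac{\Delta}{\alpha T}+\alpha LB\sigma^2+\alpha^2L^2q\Phi^2B\sigma^2\Big).$$

If $f$ is quadratic, the statement also holds with $\Phi=m\,\Phi_1(D/q)$.

**Corollary 3.10.** Let $B,D=O(n)$, $q=O(1)$ and $\nu=n\sigma^2/\varepsilon$. On every schedule of width at most $m$, accuracy $\varepsilon$ is reached within

$$O\Big(\frac{L\Delta}{\varepsilon}\big(\Phi_m(n)\sqrt{1+\nu}+\nu\big)\Big)$$

passes of $B$ iterations. Conversely, let $n$ exceed a universal constant and let $\varepsilon\le L\Delta/144$. For every $m$, there is a schedule of width at most $m$, with $B=n$, $D=2n$ and $q=2$, on which this order is necessary in the sense of Theorem 3.6(b).

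With exact gradients, the bound of [1] gives $O(n^3L\Delta/\varepsilon)$ passes in this regime. The true factors for one, two and three shards are $\log n$, $n^{1/4}$ and $n^{1/3}$. Already with two shards, quadratics are polynomially easier than general smooth functions.

## 4 Evaluation on Standard Topologies

Let the processors be the vertices of a connected graph with edge set $E$. Messages advance one hop per round along shortest paths, so $\tau_{ij}=\operatorname{dist}(i,j)$. We take $N_j=1$ and exact gradients. By Theorem 3.6, the complexity is $\Theta(\Lambda_0L\Delta/\varepsilon)$.

**Proposition 4.1.** Let $R$ be the largest effective resistance between two vertices when every edge has unit conductance. Then $\Lambda_0\le3\sqrt{|E|R}$. On a tree, $\Lambda_0\le4\bar\tau$. The last column below gives the exact order of $\Lambda_0$, with constants that depend on $d$ for tori.

| Graph | Order of $\bar\tau$ | Step-size factor $\sqrt n\,\bar\tau$ of [4] | Order of $\Lambda_0$ |
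|---|---|---|---|
| Complete graph | $1$ | $\sqrt n$ | $1$ |
| Tree of diameter $h$ | $h$ | $h\sqrt n$ | $h$ |
| Ring | $n$ | $n^{3/2}$ | $n$ |
| Two-dimensional torus | $\sqrt n$ | $n$ | $\sqrt{n\log n}$ |
| Torus of fixed dimension $d\ge3$ | $n^{1/d}$ | $n^{1/2+1/d}$ | $\sqrt n$ |
| Hypercube | $\log n$ | $\sqrt n\log n$ | $\sqrt n$ |

A breadth-first spanning tree has at most twice the diameter of the graph. Routing along it therefore attains, up to a constant, the smallest $\Lambda_0$ of any fixed routing. On the hypercube, this change shortens no delay, yet it reduces $\Lambda_0$ from $\Theta(\sqrt n)$ to $\Theta(\log n)$.

## 5 Conclusion

On a fixed network, one semidefinite program determines the worst-case complexity of ASBCD. The answer depends on how much the processors' views disagree, and not only on how old they are.

The lower bounds concern ASBCD with constant step sizes and unrestricted block dimensions. They are not lower bounds for all algorithms. For time-varying schedules, our bound is tight in the worst case over each class in Corollary 3.10. A characterization of every individual time-varying schedule remains open.

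# Appendix

## A Convergence Proof

We use two extension theorems.

**Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.

**Wells's theorem** ([16]; [17, Theorem 3.4]). Let a function $h_0$ and a vector field $g_0$ be given on a subset of a Euclidean space. Suppose that, for all $x,y$ in the subset,

$$h_0(y)\le h_0(x)+\tfrac12\langle g_0(x)+g_0(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g_0(x)-g_0(y)\|^2.$$

Then $h_0$ has an $M$-smooth extension to the whole space whose gradient equals $g_0$ on the subset.

### A.1 Proof of Lemma 3.5

Let $e_1,\dots,e_n$ be the standard basis and put $e_0=0$. Condition (3) says that

$$\sum_{a<b}c_{ab}(e_a-e_b)(e_a-e_b)^\top\succeq e_ie_i^\top\qquad(i\in[n]).$$

Thus $\Lambda_\nu^2$ is the infimum of $r+\nu A(c)$ over $r\in\mathbb R$ and $c\ge0$, subject to these constraints and to $\sum_{a<b}c_{ab}(\delta_j^{ab})^2\le r$ for all $j$. This program is bounded below, and it is strictly feasible for large $c$ and $r$. Its dual therefore has the same value and attains it.

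Attach multipliers $X_i\succeq0$ and $\mu_j\ge0$ to the two families of constraints. The dual maximizes $\sum_ie_i^\top X_ie_i$ subject to $\sum_j\mu_j=1$ and

$$\sum_i(e_a-e_b)^\top X_i(e_a-e_b)\le\rho(a,b).$$

Writing $X_i$ as the Gram matrix of $G_i(1),\dots,G_i(n)$ gives (4).

Applying (3) to $\phi(a)=\tilde\tau_{aj}$ gives $Q(c)\ge\max_{i,j}\tilde\tau_{ij}^2$. Since $\tilde\tau_{ij}-\tilde\tau_{ii}=\tau_{ij}$, we get $\Lambda_0\ge\bar\tau/2$. The star circuit gives $\Lambda_0\le\sqrt n\,\bar\tau$.

Finally, each $\delta=\delta^{ab}$ has $p$-mean zero, and its entries differ by integers. Hence

$$\sum_jp_j|\delta_j|\le\sum_{j,l}p_jp_l|\delta_j-\delta_l|\le\sum_{j,l}p_jp_l(\delta_j-\delta_l)^2=2\sum_jp_j\delta_j^2.$$

So $0\le A(c)\le2Q(c)$, which proves the last claim. ∎

### A.2 Proof of Theorem 3.6(a)

Write $\Lambda=\Lambda_\nu$. Lemma 3.5 gives $1\le\bar\tau\le2\Lambda$, so $\eta L\le1/20$. Choose a circuit with $Q+\nu A\le2\Lambda^2$.

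Let $g_j(t)$ and $\xi_j(t)$ be the averages of the exact partial gradients and of the oracle errors over the $N_j$ updates of block $j$ in round $t$. Then

$$x(t+1)=x(t)-\eta(g(t)+\xi(t)).$$

The $\xi_j(t)$ are martingale differences in $t$, with $\mathbb E\|\xi_j(t)\|^2\le\sigma^2/N_j=p_j\nu\varepsilon$. Put

$$W_j=\sum_{t=0}^{T-1}\mathbb E\|g_j(t)\|^2,\qquad W=\sum_jW_j,\qquad S=T\nu\varepsilon.$$

All second moments are finite by induction.

**Step 1: motion within a round.** Fix $j$ and $t$, and let $\hat g_j(t)=\nabla_jf(\hat x(j,t))$. Let $M$ be the largest $L^2$ distance between $x_j(t)$ and a value of block $j$ queried during the round. Each exact partial gradient of the round is within $LM$ of $\hat g_j(t)$ in $L^2$, and hence within $2LM$ of $g_j(t)$. Therefore

$$M\le\eta\big(\|g_j(t)\|_{L^2}+2LM+\sigma/\sqrt{N_j}\big).$$

This gives $M\le2\eta(\|g_j(t)\|_{L^2}+\sigma/\sqrt{N_j})$. Consequently,

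$$\sum_{t=0}^{T-1}\mathbb E\|g(t)-\hat g(t)\|^2\le8\eta^2L^2(W+S).\tag{5}$$

**Step 2: comparing views through the circuit.** For the analysis, set $x(t)=x(T)$ for $t>T$. Cauchy–Schwarz and orthogonality of the noise give, for every integer $r$,

$$\sum_{t\in\mathbb Z}\mathbb E\|x_j(t+r)-x_j(t)\|^2\le2\eta^2\big(r^2W_j+|r|p_jS\big).$$

For $\lambda\in\mathbb Z^n$, let $Y(\lambda)$ be the random sequence $t\mapsto\nabla f\big((x_j(t-\lambda_j))_j\big)$. On differences of such sequences, use the Hilbert norm $\|Z\|_*^2=\sum_{t\in\mathbb Z}\mathbb E\|Z_t\|^2$. By smoothness,

$$\|Y(\lambda)-Y(\lambda')\|_*^2\le2\eta^2L^2\sum_j\big((\lambda_j-\lambda'_j)^2W_j+|\lambda_j-\lambda'_j|\,p_jS\big).\tag{6}$$

Adding the same integer multiple of $\mathbf 1$ to $\lambda$ and $\lambda'$ only shifts time. It leaves $\|P_i(Y(\lambda)-Y(\lambda'))\|_*$ unchanged.

Let $\tau_a$ denote row $a$ of $\tau$. For $l\in[n]$, put $Z_l(a)=Y(\tau_a-\tau_{al}\mathbf 1)-Y(0)$, so that $Z_l(0)=0$. Inequality (3) extends to Hilbert-valued functions by summing over coordinates. Apply it to $a\mapsto P_iZ_l(a)$ and sum over $i$:

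$$\sum_i\|P_iZ_l(i)\|_*^2\le\sum_{a<b}c_{ab}\|Z_l(a)-Z_l(b)\|_*^2.$$

On the right, (6) applies with $\lambda_j-\lambda_j'=\delta_j^{ab}-\delta_l^{ab}$. For $\delta=\delta^{ab}$,

$$\sum_lp_l(\delta_j-\delta_l)^2=\delta_j^2+\sum_lp_l\delta_l^2,\qquad\sum_{j,l}p_jp_l|\delta_j-\delta_l|\le2\sum_jp_j|\delta_j|.$$

The $p$-average over $l$ of the right side is thus at most $4\eta^2L^2(QW+AS)$. Fix an $l$ that does no worse than the average, and put $s_i=\tau_{il}$. By shift invariance,

$$\sum_i\|P_i(Y(\tau_i)-Y(s_i\mathbf 1))\|_*^2\le4\eta^2L^2(QW+AS).\tag{7}$$

**Step 3: removing the shifts.** Let $\psi_i(r)=\|P_i(Y(r\mathbf 1)-Y(0))\|_*$. The triangle inequality and shift invariance give $\psi_i(s_i)\le\psi_i(s_i+r)+\psi_i(r)$. Squaring and averaging over $r=1,\dots,\bar\tau$ yields

$$\psi_i(s_i)^2\le\frac4{\bar\tau}\sum_{r=1}^{2\bar\tau}\psi_i(r)^2.$$

Sum over $i$ and use (6):

$$\sum_i\psi_i(s_i)^2\le\eta^2L^2(64\bar\tau^2W+32\bar\tau S).\tag{8}$$

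**Step 4: descent.** Let $\mathcal E=\sum_{t=0}^{T-1}\mathbb E\|g(t)-\nabla f(x(t))\|^2$. Combining (5), (7) and (8),

$$\begin{aligned}\mathcal E&\le3\eta^2L^2\big[(4Q+72\bar\tau^2)W+(4A+40\bar\tau)S\big]\\&\le\eta^2L^2\big[888\Lambda^2W+120(\Lambda+\nu)^2T\varepsilon\big]\le0.6\,W+0.075\,T\varepsilon.\end{aligned}$$

Smoothness and $\mathbb E\langle\nabla f(x(t)),\xi(t)\rangle=0$ give

$$\mathbb Ef(x(t+1))\le\mathbb Ef(x(t))-\eta\,\mathbb E\langle\nabla f(x(t)),g(t)\rangle+L\eta^2\big(\mathbb E\|g(t)\|^2+\nu\varepsilon\big).$$

Use $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and sum over $t$:

$$\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x(t))\|^2\le\frac{2\Delta}\eta-(1-2\eta L)W+\mathcal E+2\eta LS\le80\,T^*\varepsilon+0.125\,T\varepsilon.$$

This is at most $T\varepsilon$ when $T\ge100\,T^*$. ∎

### A.3 Proof of Theorem 3.6(b)

Replacing $f$ by $x\mapsto(L/\varepsilon)f(\sqrt\varepsilon\,x/L)$ and rescaling the step sizes and the noise, we may assume $L=\varepsilon=1$. Then $\Delta\ge144\bar\tau$ and $\sigma^2/N_j=p_j\nu$. Put $\eta_j=\alpha_jN_j$.

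Suppose that every instance has some $t<T$ with $\mathbb E\|\nabla f(x(t))\|^2\le1$. We will show that $T^*<188\,T$, which proves the claim.

A *ramp* of slope $\gamma$ and length $\ell$ is a scalar coordinate $u$, started at $0$, with an objective term whose derivative is

$$-\big(\gamma-(u-\ell)^+/2\big)^+.$$

This term is $\frac12$-smooth and contributes $\gamma\ell+\gamma^2$ to the initial gap. In block $j$, the coordinate advances by $\eta_j\gamma$ per round while it stays at most $\ell$, and never by more.

**Step 1: three elementary constraints.** The objectives in this step are separable, so the delays play no role.

If some $\alpha_j>2$, take $f=x_j^2/2$, $x_j^0=\sqrt{2\Delta}$ and exact gradients. The squared gradient then never falls below $2\Delta$. Hence all $\alpha_j\le2$.

Next take one ramp in block $j$, with $\gamma^2=\Delta/(\eta_jT+1)$ and $\ell=\eta_j\gamma T$. The gradient has norm $\gamma$ for all $t<T$, so $\gamma\le1$. Therefore

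$$\eta_j\ge\frac\Delta{2T}\ \text{ for all }j,\qquad\Delta\le4T.\tag{9}$$

The second inequality follows from the first, applied to a block with $N_j=1$.

Finally take $f=\|x\|^2/2$ with scalar blocks, $x_j^0=\sqrt{2p_j}$, and independent symmetric errors $\pm\sigma$. An update maps $\mathbb Ex_j^2$ to $(1-\alpha_j)^2\mathbb Ex_j^2+\alpha_j^2\sigma^2$. If $\Delta\nu\ge8T$, then (9) gives $\alpha_j\sigma^2=\eta_jp_j\nu\ge4p_j$. The inequality $\mathbb Ex_j^2\ge2p_j$ is then preserved, so $\mathbb E\|\nabla f\|^2\ge2$ forever. Hence

$$\Delta\nu<8T.\tag{10}$$

It remains to rule out

$$\frac{\Delta}{72T}\big(\Lambda_\nu-3\sqrt{1+\nu}\big)\ge2.\tag{11}$$

Indeed, if (11) fails, then (9) and (10) give $T^*<144T+3\Delta+4\Delta\nu\le188T$. So assume (11), and take an optimal dual solution $\mu,G$ from Lemma 3.5.

**Step 2: a motion that separates the views.** Block $j$ holds $u_j\in\mathbb R$, $z_j\in\mathbb R^{N_jT}$ and $w_j\in\mathbb R^n$. One block with $N_j=1$ also holds a scalar $y$. All variables start at zero.

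- The coordinate $u_j$ is a ramp of slope $v_j/\eta_j$ and length $v_jT$, where $v_j=\frac{\Delta}{4T}\sqrt{\mu_j+p_j}$. By (9), these ramps contribute at most $\sum_j4v_j^2T^2/\Delta=\Delta/2$ to the gap.
- The oracle of block $j$ adds a symmetric error $\pm\sigma\Delta/(2T\eta_j)$ in the first zero coordinate of $z_j$, if there is one. By (9), its variance is at most $\sigma^2$.
- The coordinate $y$ is a ramp of slope $2$ and length $4\bar\tau+24$. It contributes $8\bar\tau+52$ to the gap, and $y(t)\le4t$.

First consider the motion generated by these ingredients alone. Then $u_j(t)=v_jt$. The first $N_jt$ entries of $z_j(t)$ equal $\pm\sigma\Delta/(2TN_j)$, and the others are zero. Within one round, $(u_j,z_j)$ moves a distance of at most $r_j$, where

$$r_j^2=v_j^2+\frac{\Delta^2}{4T^2}p_j\nu,\qquad\sum_jr_j^2\le\frac{\Delta^2}{4T^2}(1+\nu).\tag{12}$$

For $a\in\{0,\dots,n\}$, let $U_a$ be the set of possible values of $\big(u_j(t-\tau_{aj}),z_j(t-\tau_{aj})\big)_j$, over all noise signs and all $\bar\tau\le t<T$. Take $\zeta\in U_a$ and $\zeta'\in U_b$, and write $\delta=\delta^{ab}$. Their time indices in block $j$ differ by $|\delta_j-s|$, for a real number $s$ that does not depend on $j$. Thus

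$$\|\zeta-\zeta'\|^2\ge\frac{\Delta^2}{16T^2}\sum_j(\mu_j+p_j)(\delta_j-s)^2+\frac{\Delta^2\nu}{4T^2}\sum_jp_j|\delta_j-s|.$$

Since $\sum_jp_j\delta_j=0$, we have $s^2\le\sum_jp_j(\delta_j-s)^2$ and $|s|\le\sum_jp_j|\delta_j-s|$. It follows that

$$\sum_j\mu_j\delta_j^2\le2\sum_j(\mu_j+p_j)(\delta_j-s)^2,\qquad\sum_jp_j|\delta_j|\le2\sum_jp_j|\delta_j-s|.$$

Therefore

$$\|\zeta-\zeta'\|\ge\frac\Delta{6T}\sqrt{\rho(a,b)}.\tag{13}$$

**Step 3: a gradient that no processor sees.** Define $H^0=(H^0_1,\dots,H^0_n)$ on $\bigcup_aU_a$ by

$$H^0_i(\zeta)=\frac\Delta{72T}\big(G_i(a)-G_i(i)\big)\qquad(\zeta\in U_a).$$

By (4) and (13), this map is well defined and $\frac1{12}$-Lipschitz. Extend it to all $(u,z)$ by Kirszbraun's theorem. Its $i$-th component vanishes on $U_i$, and its norm on $U_0$ is $\Delta\Lambda_\nu/(72T)$.

Subtract from each $H_i^0$ its projection onto the ball of radius $r_i/12$ about the origin. By (11) and (12), the resulting vector still has norm at least $2$ on $U_0$. Project it onto the ball of radius $2$, and call the result $H$. Both operations are nonexpansive, so:

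- $H$ is $\frac1{12}$-Lipschitz and $\|H\|\le2$;
- $H_i=0$ within distance $r_i$ of $U_i$;
- $\|H\|=2$ on $U_0$.

Let $\theta(y)=\min\{1,(y-4\bar\tau)^+/24\}$ and $F(y,u,z)=\theta(y)H(u,z)$. Then $F$ is $\frac16$-Lipschitz and $\|F\|\le2$.

On the subspace $\{w=0\}$, prescribe the value $0$ and the gradient $(0,F)$, where $F$ occupies the $w$-coordinates. These gradients are orthogonal to the subspace. Wells's condition with $M=\frac16$ therefore reduces to the Lipschitz property of $F$. Let $h_0$ be the extension, and put $h=h_0+\frac16\|w\|^2$. Then $h$ is $\frac12$-smooth and has the prescribed value and gradient on $\{w=0\}$. Moreover,

$$h\ge-2\|w\|+\tfrac1{12}\|w\|^2\ge-12.$$

Let $f$ be the sum of $h$ and all the ramp terms. It is $1$-smooth, and its initial gap is at most $\Delta/2+8\bar\tau+64\le\Delta$.

**Step 4: the run.** We show by induction over the updates that $w$ stays at zero and $(y,u,z)$ follows the motion of Step 2. If this holds so far, the next query has $w=0$, so $h$ has zero gradient in $(y,u,z)$ there.

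Suppose that the query is made by processor $i$ in round $t<T$. If $\theta$ vanishes at the query, then $F_i=0$. Otherwise the queried value of $y$ exceeds $4\bar\tau$, which forces $t>\bar\tau$. The queried $(u,z)$ is then within $r_i$ of $U_i$, so again $F_i=0$. Thus $w_i$ does not move, and the induction is complete.

Now fix $t<T$. If $y(t)\le4\bar\tau+24$, then $|\partial_yf(x(t))|=2$. Otherwise $\theta(y(t))=1$ and $(u(t),z(t))\in U_0$, so $\|\nabla_wf(x(t))\|=2$. In both cases $\|\nabla f(x(t))\|^2\ge4$. This contradiction rules out (11). ∎

### A.4 Proof of Theorem 3.9

Put $K=BT$, and define

$$\gamma_k=\mathbb E\|\nabla_{i_k}f(x^k)\|^2,\qquad\hat\gamma_k=\mathbb E\|\nabla_{i_k}f(\hat x^k)\|^2,\qquad\omega(U)=2\alpha^2L^2\sum_{l\in U}(2q\hat\gamma_l+\sigma^2).$$

Let $J$ be an interval of at most $2D$ iterations, starting at $k_0$. For $U\subseteq J$, set

$$Y(U)=\nabla f\Big(x^{k_0}+\sum_{l\in U}(x^{l+1}-x^l)\Big).$$

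Each block occurs at most $2q$ times in $J$. Orthogonality of different blocks and of the noise terms gives

$$\mathbb E\|Y(U)-Y(U')\|^2\le\omega(U\triangle U').\tag{14}$$

**Lemma A.1.** Split $J$ into $m$ totally ordered classes, some possibly empty. Let $I$ be an interval of at most $D$ iterations. For $k\in I$, let $U_k\subseteq J$ be a union of initial segments. Then

$$\Big(\sum_{k\in I}\mathbb E\|P_{i_k}(Y(U_k)-Y(\emptyset))\|^2\Big)^{1/2}\le C\,\Phi_m(D/q)\sqrt{q\,\omega(J)}.$$

*Proof.* Put $\Omega=\omega(J)$ and $M=D/q$. We may assume $\Omega>0$. By (14), the left side is at most $\sqrt{Mq\Omega}$. This suffices if $M^{1/m}<6$. Otherwise let $r_*\ge0$ be the largest integer with $6\cdot2^{r_*}\le M^{1/m}$.

For $r\ge0$, let $\pi_r$ replace each initial segment $X$ by the shortest initial segment of the same class that has the same value of $\lfloor m2^r\omega(X)/\Omega\rfloor$. Put $\pi_{-1}U=\emptyset$. Then

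$$\omega(U\setminus\pi_rU)\le2^{-r}\Omega,\qquad\pi_{r-1}\pi_r=\pi_{r-1}.$$

The $m$ rounded values sum to at most $m2^r$. So $\pi_r$ takes at most $\binom{m2^r+m}{m}\le(6\cdot2^r)^m$ values.

Group the indices $k$ by the value of $\pi_rU_k$. Within a group, the vector $Y(\pi_rU_k)-Y(\pi_{r-1}U_k)$ is the same, and each block occurs at most $q$ times. Hence

$$\sum_{k\in I}\mathbb E\|P_{i_k}(Y(\pi_rU_k)-Y(\pi_{r-1}U_k))\|^2\le q\,(6\cdot2^r)^m\,2^{1-r}\Omega.$$

Telescope over $r$, and bound the remainders $Y(U_k)-Y(\pi_{r_*}U_k)$ by (14). The left side of the lemma is then at most

$$\sqrt{q\Omega}\,\Big[\sum_{r=0}^{r_*}\big((6\cdot2^r)^m2^{1-r}\big)^{1/2}+\big(M2^{-r_*}\big)^{1/2}\Big].$$

Here $2^{-r_*}<12M^{-1/m}$. For $m=1$, the bracket is at most $\sqrt{12}\,(r_*+2)$. For $m\ge2$, the terms of the sum grow by a factor of at least $\sqrt2$, so the bracket is at most $CM^{1/2-1/(2m)}$. ∎

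If $f$ is quadratic, then $Y(U)-Y(\emptyset)$ is additive over the classes. Apply the case $m=1$ to each class, ordering $J$ with that class first. This gives the lemma with $m\Phi_1$ in place of $\Phi_m$.

We now prove the theorem. Cut $[0,K)$ into consecutive intervals $I$ of length $D$, the last possibly shorter. Let $J$ be the union of $I$ and its predecessor, if it has one. For $k\in I$,

$$\nabla f(\hat x^k)=Y(V_k\cap J),\qquad\nabla f(x^k)=Y([0,k)\cap J).$$

The sets $[0,k)\cap J$ are initial segments of one order. Each set $V_k\cap J$ differs from a union of initial segments only in updates of block $i_k$. By (14), correcting these differences has total squared cost at most $q\,\omega(J)$. Applying Lemma A.1 to both families and summing over the intervals gives

$$\mathcal E:=\sum_{k<K}\mathbb E\|\nabla_{i_k}f(x^k)-\nabla_{i_k}f(\hat x^k)\|^2\le Cq\Phi^2\omega([0,K)).$$

Summing the smoothness inequality over the updates gives

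$$\sum_{k<K}\big(\gamma_k+(1-\alpha L)\hat\gamma_k\big)\le\frac{2\Delta}\alpha+\mathcal E+\alpha LK\sigma^2.$$

For $c_0$ small enough, the last two displays imply

$$\sum_{k<K}\big(\gamma_k+\tfrac12\hat\gamma_k\big)\le\frac{2\Delta}\alpha+\big(\alpha L+C\alpha^2L^2q\Phi^2\big)K\sigma^2.\tag{15}$$

Finally take $I=J=[tB,(t+1)B)$. Every block occurs in $J$, so $\|Y(\emptyset)\|^2\le\sum_{k\in J}\|P_{i_k}Y(\emptyset)\|^2$. Lemma A.1 and (14) then give

$$\max_{k\in J}\mathbb E\|\nabla f(x^k)\|^2\le4\sum_{k\in J}\gamma_k+Cq\Phi^2\omega(J).$$

Summing over $t<T$ and using (15) proves the theorem. ∎

### A.5 Proof of Proposition 4.1

In the last two subsections, $p_j=1/n$. Fix a processor $o$.

**Lemma A.2.** Let $g_1,\dots,g_n:[n]\to\mathbb R$ satisfy $\sum_i(g_i(a)-g_i(b))^2\le\|\delta^{ab}\|^2/n$ for all $a,b\in[n]$. Put $V=\big(\sum_i(g_i(i)-g_i(o))^2\big)^{1/2}$. Then $\Lambda_0\ge V/3$. If $\bar\tau=1$, then also $\Lambda_\nu\ge\sqrt{1+\nu/2}\,(V-1)$.

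*Proof.* The map $\tilde\tau_a/\sqrt n\mapsto g(a)$ is $1$-Lipschitz. Extend it to $\tilde\tau_0=0$ by Kirszbraun's theorem. Then $G=g-g(0)$ satisfies (4) with $\nu=0$ and uniform $\mu$. Since $\|g(o)-g(0)\|\le\bar\tau$, we have $(\sum_iG_i(i)^2)^{1/2}\ge V-\bar\tau$. The first claim follows from $\bar\tau\le2\Lambda_0$.

If $\bar\tau=1$, then $|\delta_j^{ab}|\le2$. Hence $\sqrt{1+\nu/2}\,G$ satisfies (4) with parameter $\nu$. ∎

**Upper bounds.** Take an optimal dual solution for $\nu=0$. By (4), $\sum_i\|G_i(o)\|^2\le\bar\tau^2$. By the variational formula for effective resistance,

$$\|G_i(i)-G_i(o)\|^2\le R\sum_{ab\in E}\|G_i(a)-G_i(b)\|^2.$$

Summing over $i$ and using (4) gives

$$\Lambda_0\le\bar\tau+\Big(R\max_j\sum_{ab\in E}(\delta_j^{ab})^2\Big)^{1/2}.\tag{16}$$

On an edge, $|\delta_j^{ab}|\le2$. Testing the resistance with a distance function gives $\bar\tau^2\le|E|R$. Thus $\Lambda_0\le3\sqrt{|E|R}$.

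The quantity $2|E|R$ is the largest commute time of the simple random walk. It has order $n^2$ on the ring, $n\log n$ on the two-dimensional torus, and $n$ on tori of fixed dimension $d\ge3$ and on the hypercube [21, Chapters 9–10].

**Trees and complete graphs.** Root the tree at $o$, and let $X_e$ be the set of vertices below the edge $e=ab$. Then

$$(\delta_j^{ab})^2=4\big(\mathbf 1_{j\in X_e}-|X_e|/n\big)^2\le4\big(\mathbf 1_{j\in X_e}+|X_e|/n\big).$$

Each vertex lies below at most $\bar\tau$ edges, so the sum over edges is at most $8\bar\tau$. Since $R=\bar\tau$, inequality (16) gives $\Lambda_0\le4\bar\tau$. The complete graph is covered by Remark 3.8. In both cases, $\Lambda_0\ge\bar\tau/2$ is a matching lower bound.

**Hypercube.** For uniform $j$, the entry $\delta_j^{ab}$ is a sum of $\operatorname{dist}(a,b)$ independent signs. So $\|\delta^{ab}\|^2/n\ge1$ for $a\ne b$. Lemma A.2 with $g_i(a)=\mathbf 1_{a=i}/\sqrt2$ gives $\Lambda_0\ge\frac13\sqrt{(n-1)/2}$.

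**Rings and tori.** Consider $\mathbb Z_\ell^d$ with $\ell\ge3$. On the cycle $\mathbb Z_\ell$, let $\kappa(r)$ be the root mean square over $j$ of $\operatorname{dist}(0,j)-\operatorname{dist}(r,j)$. For $1\le r\le\ell/2$, put $k=\lfloor\ell/(2r)\rfloor$, so that $\ell/4\le kr\le\ell/2$.

At least $\ell/16$ vertices lie within distance $\ell/16$ of $0$. Each of them is at least $\ell/8$ farther from $kr$ than from $0$. Thus $\kappa(kr)\ge\ell/32$. Since $\kappa(kr)\le k\kappa(r)$, we get $\kappa(r)\ge r/16$. On the torus, the $d$ coordinates contribute independent centered terms. Hence

$$\|\delta^{ab}\|^2/n\ge\operatorname{dist}(a,b)^2/(256d).$$

Choose a function $\phi$ on the torus with $\sum_{ab\in E}(\phi(a)-\phi(b))^2=1$ and $\max\phi-\min\phi=\sqrt R$. Translate it so that its value at the origin differs from its mean by at least $\sqrt R/2$. Put $g_i(a)=\phi(a-i)/(16\sqrt d)$.

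For adjacent $a,b$, we have $\|g(a)-g(b)\|\le1/(16\sqrt d)$. By the triangle inequality, Lemma A.2 applies. Jensen's inequality gives $V^2\ge nR/(1024d)$. Since $|E|=dn$, this matches the upper bound. ∎

### A.6 Proof of Corollary 3.10

For the upper bound, apply Theorem 3.9 with $\alpha$ a small multiple of $1/\big(L(\Phi_m(n)\sqrt{1+\nu}+\nu)\big)$.

For the lower bound, take $N_j=1$ and delays in $\{0,1\}$. Listing the blocks cyclically gives $B=n$, $D=2n$ and $q=2$. By Theorem 3.6(b), it suffices to find such a delay matrix of width at most $m$ with $\Lambda_\nu\ge\Phi_m(n)\sqrt{1+\nu}/C$.

**One shard.** Let $\tau_{ij}=\mathbf 1_{j>i}$. Ordering the updates by round and then by block shows that the width is one. Put

$$G_i(a)=\frac{\sqrt{1+\nu/2}}{\pi\sqrt n}\sum_{j\ne i}\frac{\tilde\tau_{aj}}{j-i}.$$

By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Together with $|\delta_j^{ab}|\le2$, this shows that $G$ satisfies (4) for uniform $\mu$. For $a=i$, the sum equals

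$$\frac in\mathsf H_{n-i}+\frac{n-i}n\mathsf H_{i-1},$$

where $\mathsf H_k$ is the $k$-th harmonic number. This is at least $\ln(n/4)$ for $n/4\le i\le3n/4$. Lemma 3.5 gives the claim.

**Several shards.** Let $m\ge2$. We may assume $m\le\log_2n$, since $\sqrt n\le2\Phi_{\lfloor\log_2n\rfloor}(n)$. Form $m$ disjoint ordered groups of $\ell=\lfloor n/(2m)\rfloor$ blocks. A vector $z\in\{0,\dots,\ell\}^m$ defines a row of delays that equals one on the last $z_k$ blocks of group $k$, and zero elsewhere.

Any matrix made of such rows, with its diagonal set to zero, has width at most $m$. To see this, use one class per group, ordered by round and then by position in the group. Within each round, put the ungrouped blocks at the front of the first class.

Let $r=\lfloor n^{1-1/m}/22\rfloor$. For large $n$ we have $r\ge m$. An $\ell_1$-ball of radius $r$ centered at a lattice point then contains at most $2^m\binom{r+m}m\le(11r/m)^m$ lattice points. A greedy choice therefore finds at least $(n/(22r))^m\ge n$ vectors $z$ at pairwise distances greater than $r$. Use $n$ of them as the rows.

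After the diagonal is set to zero, any two rows differ in at least $r/2$ entries. They agree on the at least $n/2$ ungrouped entries. Hence, for distinct $a,b\in[n]$,

$$\|\delta^{ab}\|^2=\frac1n\sum_{j<l}(\delta_j^{ab}-\delta_l^{ab})^2\ge\frac r4.$$

Lemma A.2 applies with $g_i(a)=\sqrt{r/(8n)}\,\mathbf 1_{a=i}$, for which $V^2=(n-1)r/(8n)$. For large $n$, this gives $\Lambda_\nu\ge n^{1/2-1/(2m)}\sqrt{1+\nu}/C$. ∎
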